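\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}_d^k}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Top}{top}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{Privately Learning Subspaces by Majority Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singhal and Steinke showed that a $k$-dimensional subspace of $\R^d$ can be learned under differential privacy from a number of points that does not depend on $d$. They proved one theorem for points inside the subspace and another for Gaussian samples near it, using a different mechanism for each.

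We give a short proof of both theorems from a single mechanism, a noisy majority vote. The proof is self-contained apart from Weyl's inequality and the standard bound on the singular values of a Gaussian matrix. In the approximate case it also weakens the hypotheses.
\end{abstract}

\section{Introduction}

The cost of differential privacy usually grows with the dimension of the data. When the data is concentrated near a low-dimensional subspace, one would like to find that subspace first and then work inside it. Singhal and Steinke \cite{SS21} showed that the first step can itself be done privately, with a sample size independent of the ambient dimension. Their proofs involve several privacy mechanisms and a long chain of matrix estimates. We ask:
\begin{quote}
How little is needed to learn a subspace privately?
\end{quote}
It is enough to be able to release the winner of a lopsided vote.

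Throughout, $1\le k<d$ (the case $k=d$ is trivial), and $\cS$ is the set of $k$-dimensional subspaces of $\R^d$, each identified with its orthogonal projection matrix. For $\eps>0$ and $0<\delta<1$, put
\[
\tau=\lceil \ln(1/\delta)/\eps\rceil .
\]
In asymptotic statements we take $\eps\le1$ and $\delta\le1/2$, as usual, so that $\tau=\Theta(\log(1/\delta)/\eps)$. Privacy always means privacy against an arbitrary change to one column of an arbitrary input.

\subsection{Our Contributions: Exact Case}

The first result is Theorem 1.1 of \cite{SS21}, with explicit constants.

\begin{theorem}[Exact Case]\label{thm:exact}
Let $n>4\ell+4\tau+2$. There is an $(\eps,\delta)$-differentially private algorithm $M:\R^{d\times n}\to\cS$ with the following property. If $S_*\in\cS$ contains at least $n-\ell$ columns of $X$, and no subspace of dimension $k-1$ contains more than $\ell$ of them, then $M(X)=S_*$ with probability $1$.
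\end{theorem}

\subsection{Our Contributions: Approximate Case}

Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues and $\|\cdot\|$ the operator norm.

\begin{theorem}[Approximate Case]\label{thm:approx}
Let $\alpha>0$ and $0<\gamma<1$, and suppose that $m=\lfloor n/(16\tau)\rfloor$ satisfies
\begin{equation}\label{eq:hyp}
m\ge 256k
\qquad\text{and}\qquad
\frac{\gamma}{1-\gamma}\le\frac{\alpha\sqrt m}{1000\,d\sqrt k}.
\end{equation}
There is an $(\eps,\delta)$-differentially private algorithm $M:\R^{d\times n}\to\cS$ with the following property. Let $\Sigma$ be a covariance matrix with $\lambda_k(\Sigma)>0$ and $\lambda_{k+1}(\Sigma)\le\gamma^2\lambda_k(\Sigma)$, and let $\Pi$ project onto its top $k$ eigenvectors. If the columns of $X$ are independent samples from $\cN(0,\Sigma)$, then
\[
\Prob\big[\|M(X)-\Pi\|\le\alpha\big]\ge0.7 .
\]
\end{theorem}

For $\gamma$ at most any fixed constant below $1$, condition \eqref{eq:hyp} follows from
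\[
n\ge C\,\frac{k\log(1/\delta)}{\eps}
\qquad\text{and}\qquad
\gamma^2\le c\,\frac{\eps\alpha^2 n}{d^2k\log(1/\delta)}
\]
with suitable constants $C,c>0$. Theorem 1.2 of \cite{SS21} assumes more. It adds the term $\ln(1/\delta)\ln(\ln(1/\delta)/\eps)/\eps$ to the bound on $n$, and it multiplies the bound on $\gamma^2$ by $\min\{1/k,\,1/\log(k\log(1/\delta)/\eps)\}\le1$. So Theorem~\ref{thm:approx} implies it. Our algorithm also does not need to know $\gamma$.

\begin{remark}
The requirement that $\gamma$ stay away from $1$ appears in \cite[Problem 4.1]{SS21} as $\gamma\ll1$. It is not repeated in their theorem statements, but it is needed there. Take $k=1$ and $\alpha=1/3$, and fix $n$ so large that their bound on $\gamma^2$ exceeds $1$. The covariances $\mathrm{diag}(1,\gamma^2,0,\dots,0)$ and $\mathrm{diag}(\gamma^2,1,0,\dots,0)$ have targets at distance $1$, yet $n$ samples cannot distinguish them as $\gamma\to1$. Theorem~\ref{thm:approx} covers every $\gamma<1$ through the factor $1-\gamma$.
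\end{remark}

\subsection{Related Work}

The closest work is \cite{SS21}. We keep two of its ideas: the score of a subspace in the exact case, and the use of subsample-and-aggregate \cite{NRS07} with PCA on each block in the approximate case.

Ashtiani and Liaw \cite{AL22} recover the support of a Gaussian exactly and efficiently, from $O(d\log(1/\delta)/\eps)$ samples. Kamath, Mouzakis, Singhal, Steinke, and Ullman \cite{KMSSU22} change the aggregation step of \cite{SS21}, in a setting that allows $\mathrm{poly}(d)$ samples. Tsfadia \cite{Tsf24} gives dimension-independent bounds without distributional assumptions, in terms of singular value gaps of the dataset. Kaplan, Mansour, Moran, Stemmer, and Tur \cite{KMMST25} and Moran and Yan \cite{MY26} study the different problem of PAC learning subspaces.

Our tools are known, and our contribution is the short route through them. Lemma~\ref{lem:majority} is a form of propose-test-release for stable values \cite{DL09,TS13}, with truncated noise as in \cite{GDGK20}. Lemma~\ref{lem:round} is the correlated sampling of Broder \cite{Bro97}, Kleinberg and Tardos \cite{KT02}, and Holenstein \cite{Hol07}. Applying it to translates of one density, in order to round points of Euclidean space, is an idea found in \cite{KORW08}. The plan of following correlated sampling by a private vote is due to Ghazi, Kumar, and Manurangsi \cite{GKM21}; see also \cite{BGH23,AAB26}. Lemma~\ref{lem:pca} is a special case of Wedin's theorem \cite{Wed72}, which we prove directly.

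\paragraph{Comparison with Prior Proofs}
In the exact case, \cite{SS21} analyses a variant of GAP-MAX \cite{BDRS18}, with a null candidate, a second-best score, and a data-dependent candidate set. In the approximate case it uses random reference points, a randomly shifted grid,\footnote{In the June 2021 version, the side of a cell is a constant multiple of the Euclidean radius of the cluster. The chance that a shifted grid separates two points is in general governed by their $\ell_1$ distance, so this step appears to need further justification. Nothing here relies on it.} a private histogram, and two applications of the perturbation theorem of Cai and Zhang \cite{CZ18}. We need none of these.

One can also aggregate with a later private mean estimator, as \cite{Tsf24} does. The work then moves into the analysis of that estimator. It requires either outlier filtering, a private test, and a sensitivity bound for the filtered average \cite{AL22,TCKMS22}, or a volume bound for an intersection of many balls \cite{EMN22}. Our only privacy calculation compares one integer random variable with its shift by one.

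\subsection{Our Techniques}

In the exact case, the scores of two distinct subspaces sum to at most $n$. They therefore behave like vote counts, and the true subspace has a large majority.

In the approximate case, the blocks produce projections $\Pi_j$ that are close to $\Pi$ but all different. We make most of them \emph{equal} by adding Gaussian noise. Each $\Pi_j$ receives noise of scale $\sigma$ in every entry, and the noises are coupled so that two projections at Frobenius distance $r$ yield the same noisy matrix except with probability $r/\sigma$. A vote then releases $\Pi$ plus Gaussian noise. Agreement needs $\sigma\gtrsim\gamma\sqrt{dk/m}$, and the noise has operator norm $O(\sigma\sqrt d)$. Together these give \eqref{eq:hyp}. The coupling compares each block only with $\Pi$, so Markov's inequality replaces all union bounds over blocks.

\section{Notation and Basic Tools}

\subsection{Linear Algebra and Probability Preliminaries}

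We write $s_1\ge s_2\ge\cdots$ for singular values and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $H\in\R^{d\times d}$, let $\Top(H)\in\cS$ be the projection onto its top $k$ eigenvectors, with ties broken by a fixed rule. A \emph{standard Gaussian matrix} has independent $\cN(0,1)$ entries.

We quote two textbook facts. The first \cite[Theorem II.13]{DS01} says that for an $a\times b$ standard Gaussian matrix $G$, each of the bounds
\begin{equation}\label{eq:gauss}
\|G\|\le\sqrt a+\sqrt b+3
\qquad\text{and, if $a\le b$,}\qquad
s_a(G)\ge\sqrt b-\sqrt a-3
\end{equation}
fails with probability at most $e^{-9/2}<0.012$.

The second is Weyl's inequality, $|\lambda_i(H)-\lambda_i(H')|\le\|H-H'\|$ for symmetric $H,H'$. For $\Pi\in\cS$, the eigenvalues of $H-\Top(H)$ are the numbers $\lambda_i(H)-\lambda_i(\Pi)$. Hence $\|H-\Top(H)\|\le\|H-\Pi\|$, and
\begin{equation}\label{eq:weyl}
\|\Top(H)-\Pi\|\le2\|H-\Pi\|.
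\end{equation}

The next lemma bounds the error of PCA. Its numerator involves only the part of the noise that lies in the $k$-dimensional row space of the signal.

\begin{lemma}[Error of PCA]\label{lem:pca}
Let $A\in\R^{d\times m}$ and $\Pi\in\cS$. Put $Y=\Pi A$ and $Z=(I-\Pi)A$, and let $R$ project $\R^m$ onto the row space of $Y$. If $g=s_k(Y)-\|Z\|>0$, then
\[
\|\Top(AA^T)-\Pi\|_F\le\sqrt2\,\|ZR\|_F/g .
\]
\end{lemma}

\begin{proof}
Write $\Top(AA^T)=\sum_{i\le k}a_ia_i^T$, where $Ab_i=s_ia_i$ and $A^Ta_i=s_ib_i$ for orthonormal families $(a_i)$ and $(b_i)$. Here $s_i\ge s_k(\Pi A)=\|Z\|+g$. Let $v_i=(I-\Pi)a_i$. Since $(I-R)Y^T=0$ and $Z^Ta_i=Z^Tv_i$, we have $s_i(I-R)b_i=(I-R)Z^Tv_i$, so $\|(I-R)b_i\|\le\|v_i\|$. Therefore
\[
s_i\|v_i\|=\|Zb_i\|\le\|ZRb_i\|+\|Z\|\,\|v_i\|,
\]
which gives $\|v_i\|\le\|ZRb_i\|/g$. Finally,
\[
\|\Top(AA^T)-\Pi\|_F^2=2k-2\sum_{i\le k}\|\Pi a_i\|^2=2\sum_{i\le k}\|v_i\|^2\le2\|ZR\|_F^2/g^2.\qedhere
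\]
\end{proof}

We now construct the coupled noise.

\begin{lemma}[Gaussian Rounding]\label{lem:round}
For each $\sigma>0$ there is a random map $\rho:\cS\to\R^{d\times d}$ such that, for all $P,Q\in\cS$:
\begin{enumerate}
\item[(a)] $\rho(P)$ is distributed as $P+\sigma G$, where $G$ is a standard Gaussian matrix;
\item[(b)] $\Prob[\rho(P)\ne\rho(Q)]\le\|P-Q\|_F/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\sigma G$. The region
\[
B_P=\{(W,h)\in\R^{d\times d}\times\R:\ 0<h<\varphi(W-P)\}
\]
is open and has volume $1$. The union $B$ of all these regions has finite volume, because $\cS$ is bounded and $\varphi$ has Gaussian tails. Draw an infinite sequence of independent uniform points from $B$. Almost surely it is dense in $B$, so it meets every $B_P$. Let $\rho(P)$ be the $W$-coordinate of the first point in $B_P$.

That point is uniform on $B_P$, which gives (a). The first point in $B_P\cup B_Q$ is uniform on this union, and $\rho(P)=\rho(Q)$ if it lies in both regions. The union has volume at least $1$, so
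\[
\Prob[\rho(P)\ne\rho(Q)]\le\vol(B_P\triangle B_Q)=\int|\varphi(W-P)-\varphi(W-Q)|\,dW .
\]
Put $r=\|P-Q\|_F$. Integrating out the directions orthogonal to $P-Q$ shows that the last integral equals $2\,\Prob[|\cN(0,\sigma^2)|\le r/2]\le 2r/(\sigma\sqrt{2\pi})\le r/\sigma$.
\end{proof}

\subsection{Privacy Preliminaries}

\begin{definition}[\cite{DMNS06}]
Two inputs in $\mathcal X^n$ are \emph{neighbours} if they differ in at most one entry. An algorithm $M$ is \emph{$(\eps,\delta)$-differentially private} (DP) if $\Prob[M(x)\in E]\le e^\eps\,\Prob[M(x')\in E]+\delta$ for all neighbours $x,x'$ and all events $E$. A function has \emph{sensitivity $1$} if its values on neighbours differ by at most $1$.
\end{definition}

It is immediate from the definition that privacy is preserved by applying a fixed function to the output, and by averaging over randomness that is independent of the input.

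\subsection{The Private Majority Vote}

\begin{lemma}[Private Majority]\label{lem:majority}
Let $u_y:\mathcal X^n\to\mathbb Z$ be scores of sensitivity $1$, indexed by any set of labels $y$. Suppose that $u_y(x)+u_{y'}(x)\le n$ for all $x$ and all $y\ne y'$. Then there is an $(\eps,\delta)$-DP mechanism that outputs a label or $\bot$, and that outputs $y$ with probability $1$ whenever $u_y(x)>n/2+2\tau+1$.
\end{lemma}

\begin{proof}
Draw $N\in\{0,\dots,2\tau\}$ with $\Prob[N=i]\propto e^{-\eps|i-\tau|}$. Output the label $y$ with $u_y(x)-N>n/2+1$, or $\bot$ if there is none. There is at most one such label, and the accuracy claim is clear.

Let $x,x'$ be neighbours. Any label that can be output on either input has $u_y(x)>n/2$, so there is at most one such label $y$. If there is none, both outputs are $\bot$. Otherwise the two outputs are $f(N)$ and $f(N+s)$ for the same function $f$, where $s=u_y(x)-u_y(x')\in\{-1,0,1\}$. We have $\Prob[N=i]\le e^\eps\,\Prob[N+s=i]$ for every $i$ except possibly one endpoint of $\{0,\dots,2\tau\}$. That endpoint has probability at most $e^{-\eps\tau}\le\delta$. Summing over the $i$ with $f(i)\in E$ proves privacy.
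\end{proof}

\section{Exact Case}

We prove Theorem~\ref{thm:exact}. For $S\in\cS$, define
\[
u_S(X)=\min_{T\subsetneq S}\big|\{i:X_i\in S\setminus T\}\big|,
\]
where $T$ ranges over the proper subspaces of $S$. This is the score of \cite{SS21}, written as a minimum of counts.

\begin{algorithm}[Exact Subspace Estimator]\label{alg:exact}
Run the mechanism of Lemma~\ref{lem:majority} with the scores $u_S$. Return its output, with $\bot$ replaced by a fixed element of $\cS$.
\end{algorithm}

This is a finite computation. A subspace with positive score is spanned by columns of $X$, and the minimum may be restricted to subspaces $T$ spanned by columns of $X$.

\subsection{Privacy}

A minimum of counts has sensitivity $1$. For distinct $S,S'\in\cS$, the intersection $S\cap S'$ is a proper subspace of both, so
\[
u_S(X)+u_{S'}(X)\le|\{i:X_i\in S\setminus S'\}|+|\{i:X_i\in S'\setminus S\}|\le n .
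\]
Thus Lemma~\ref{lem:majority} applies, and Algorithm~\ref{alg:exact} is $(\eps,\delta)$-DP.

\subsection{Accuracy}

Under the hypotheses of Theorem~\ref{thm:exact}, $S_*$ contains at least $n-\ell$ columns, and each of its proper subspaces contains at most $\ell$. Hence $u_{S_*}(X)\ge n-2\ell>n/2+2\tau+1$, and the output is $S_*$ with probability $1$. \qed

\section{Approximate Case}

We prove Theorem~\ref{thm:approx} with the following algorithm.

\begin{algorithm}[Approximate Subspace Estimator]\label{alg:approx}
Set $t=16\tau$, $m=\lfloor n/t\rfloor$, and $\sigma=\alpha/(10\sqrt d)$.
\begin{enumerate}
\item Split the first $tm$ columns of $X$ into consecutive blocks $A_1,\dots,A_t\in\R^{d\times m}$. Let $\Pi_j=\Top(A_jA_j^T)$.
\item Draw $\rho$ from Lemma~\ref{lem:round}, independently of $X$. Block $j$ votes for $\rho(\Pi_j)$.
\item Apply Lemma~\ref{lem:majority} to the $t$ votes, scoring each matrix by the number of votes it receives.
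\item If the result is a matrix $W$, return $\Top\big((W+W^T)/2\big)$. If it is $\bot$, return a fixed element of $\cS$.
\end{enumerate}
\end{algorithm}

\subsection{Privacy}

Fix $\rho$. Changing one column of $X$ changes at most one vote, and vote counts satisfy the hypotheses of Lemma~\ref{lem:majority} with $t$ in place of $n$. So the algorithm is $(\eps,\delta)$-DP for each $\rho$, and hence also for random $\rho$.

\subsection{Accuracy}

Any two orthogonal projections are within operator distance $1$, so we may assume $\alpha\le1$. We first show that a single block rarely dissents.

\begin{lemma}\label{lem:agree}
Under the hypotheses of Theorem~\ref{thm:approx}, $\Prob[\rho(\Pi_j)\ne\rho(\Pi)]\le0.06$ for each $j$.
\end{lemma}

\begin{proof}
Rescale so that $\lambda_k(\Sigma)=1$, which does not change $\Pi_j$ or $\Pi$. Define $Y,Z,R,g$ as in Lemma~\ref{lem:pca} with $A=A_j$. In an eigenbasis of $\Sigma$, and omitting zero rows, $Y=D_1G_1$ and $Z=D_2G_2$. Here $G_1\in\R^{k\times m}$ and $G_2\in\R^{(d-k)\times m}$ are independent standard Gaussian matrices, and $D_1,D_2$ are diagonal with $D_1\succeq I$ and $\|D_2\|\le\gamma$.

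By \eqref{eq:gauss}, there is an event $\mathcal E$ of probability at least $1-0.024$ on which $s_k(Y)\ge\sqrt m-4\sqrt k$ and $\|Z\|\le\gamma(\sqrt m+4\sqrt d)$. On $\mathcal E$, using $k\le d$ and then both parts of \eqref{eq:hyp},
\[
g\ge(1-\gamma)(\sqrt m-4\sqrt k)-8\gamma\sqrt d\ge\tfrac12(1-\gamma)\sqrt m .
\]
The projection $R$ has rank at most $k$ and is independent of $Z$. Also $\E[Z^TZ]=\tr(D_2^2)\,I$. Thus $\E\|ZR\|_F^2\le\gamma^2dk$, and Lemma~\ref{lem:pca} and \eqref{eq:hyp} give
\[
\E\big[\mathbf 1_{\mathcal E}\,\|\Pi_j-\Pi\|_F\big]\le\frac{3\gamma\sqrt{dk}}{(1-\gamma)\sqrt m}\le\frac{3\alpha}{1000\sqrt d}=0.03\,\sigma .
\]
Applying Lemma~\ref{lem:round}(b) conditionally on $A_j$, we get $\Prob[\rho(\Pi_j)\ne\rho(\Pi)]\le0.024+0.03$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Privacy was shown above. By Lemma~\ref{lem:agree} and Markov's inequality, with probability at least $1-0.24$ at most $t/4$ votes differ from $\rho(\Pi)$. In that case $\rho(\Pi)$ has at least $12\tau>t/2+2\tau+1$ votes, so step~3 outputs $W=\rho(\Pi)$.

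By Lemma~\ref{lem:round}(a) and \eqref{eq:gauss}, with probability at least $1-0.012$,
\[
\|\rho(\Pi)-\Pi\|\le\sigma(2\sqrt d+3)\le\alpha/2 .
\]
Both events hold with probability at least $1-0.24-0.012>0.7$. When they do, $(W+W^T)/2$ is also within $\alpha/2$ of $\Pi$, and \eqref{eq:weyl} gives $\|M(X)-\Pi\|\le\alpha$.
\end{proof}

\subsection{Running Time}

The theorems make no claim about running time, but Algorithm~\ref{alg:approx} can be run efficiently with real arithmetic. The votes depend only on those points of the sequence in Lemma~\ref{lem:round} that fall in $U=\bigcup_jB_{\Pi_j}$. These are independent and uniform on $U$, so we can generate them directly by the method of Karp and Luby \cite{KL83}.

In one trial, choose $j$ uniformly, draw $W=\Pi_j+\sigma G$, and draw $h$ uniformly from $(0,\varphi(W-\Pi_j))$. If $(W,h)$ lies in $c$ of the $t$ regions, keep it with probability $1/c$. The proposal has density $c/t$, so a trial keeps a point with constant density $1/t$ on $U$. In particular, it keeps a point of any given $B_{\Pi_i}$ with probability $1/t$. On every input, all votes are therefore determined after $O(t\log t)$ trials in expectation, each costing $O(td^2)$ operations. The output distribution is unchanged, so the privacy and accuracy guarantees still hold.

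\end{document}
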